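# The Limits of Equivalence-Preserving Translations for Non-Tight Logic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordered completion and its relatives describe the stable models of non-tight programs in classical logic, using new symbols that record derivations. Programs with the same stable models may then receive inequivalent theories. [Heuer, 2025] met this obstacle in verification and observed it in all the related approaches surveyed there. This paper asks whether any *faithful* translation, one whose models project exactly onto the stable models, can avoid it.

We prove that no faithful polynomial-time translation of propositional programs into CNF maps even all strongly equivalent programs to equivalent theories, unless NP ⊆ P/poly. Nothing is assumed about the meaning of the new atoms, and the result extends to mixed integer programs and clausal difference logic. For translations computed by polynomial-size circuits, the condition NP ⊆ P/poly is exact. For polynomial-time translations into 3-CNF, the exact condition is P = NP.

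Two further results concern *conservative* translations, whose new symbols have simple definitions on programs without positive body literals. A faithful, conservative, polynomial-time translation into arbitrary formulas preserves strong equivalence only if P ⊆ NC¹/poly or satisfiability has polynomial-size circuits for infinitely many sizes. For programs with variables on finite universes, no faithful, conservative, computable translation into first-order logic with linear arithmetic preserves equivalence. In contrast, multiplication allows a faithful polynomial-time translation of all mini-gringo programs that preserves equivalence over standard interpretations.

## 1 Introduction

Answer Set Programming (ASP) describes a problem by a logic program whose stable models are its solutions [Gelfond and Lifschitz, 1988]. Much of the reasoning about such programs takes place in classical logic. For a tight program, i.e., one without positive recursion, the stable models are the models of the completion [Clark, 1978; Fages, 1994]. Two tight programs over the same atoms therefore have the same stable models exactly when their completions are equivalent. The verification tool anthem builds on this principle [Fandinno et al., 2025].

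For non-tight programs, loop formulas retain the principle [Lin and Zhao, 2004], but there can be exponentially many of them. Unless P ⊆ NC¹/poly, no translation into formulas over the original atoms has polynomial size [Lifschitz and Razborov, 2006]. Compact translations thus introduce new symbols. Examples are the order predicates of ordered completion [Asuncion et al., 2012] and the levels of [Ben-Eliyahu and Dechter, 1994; Janhunen, 2004; Niemelä, 2008].

[Heuer, 2025] extends ordered completion to mini-gringo and points out what the new symbols cost in verification. Its Section 5.3 compares the programs

$$
\Pi_1=\{\,p,\quad q\leftarrow p\,\},\qquad \Pi_2=\{\,q,\quad p\leftarrow q\,\}.
$$

Both are strongly equivalent to the facts $p$ and $q$. Yet the ordered completion of $\Pi_1$ puts $p$ before $q$, and that of $\Pi_2$ puts $q$ before $p$. Section 6.3 of the thesis observes that the other surveyed approaches share this defect, and suggests turning to second-order provers.

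One might hope for a better choice of new symbols. They could describe a canonical derivation, or some other certificate that depends only on the meaning of the program. We investigate this possibility for faithful translations and obtain four results.

1. **Clauses and constraints.** No polynomial-time translation into CNF, clausal difference logic or mixed integer programming preserves strong equivalence, unless NP ⊆ P/poly (Theorem 4.8). This is our main result. It places no restriction on the new symbols.
2. **Formulas.** No conservative polynomial-time translation into propositional formulas preserves strong equivalence, unless P ⊆ NC¹/poly or satisfiability has polynomial-size circuits for infinitely many sizes (Theorem 5.4).
3. **Linear arithmetic.** For programs with variables on finite universes, no conservative computable translation into first-order logic with linear arithmetic preserves equivalence (Theorem 6.3). This needs no complexity assumption.
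4. **Full arithmetic.** With multiplication, a polynomial-time translation with one new predicate preserves equivalence of mini-gringo programs over standard interpretations (Theorem 6.6).

Conservativity only restricts a translation on programs without positive body literals, where there is nothing to order. Ordered completion satisfies it.

We proceed as follows. Section 2 reviews programs and circuits. Section 3 defines preservation of equivalence and shows how to hide a circuit in a program. Sections 4 and 5 treat constraints and formulas, and Section 6 treats programs with variables. Section 7 extends the negative results to verification methods that may substitute for the new symbols. Section 8 discusses related and future work.

## 2 Review: Programs and Circuits

This section fixes the notation for the propositional results. Programs with variables are introduced in Section 6.

### 2.1 Propositional Programs

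A *literal* is an atom preceded by at most two occurrences of $\mathbf{not}$. It is *positive* if there are none. A *rule* has the form $Head\leftarrow Body$, where $Body$ is a conjunction of literals. The head is an atom $p$, a choice $\{p\}$, or empty. A *program* is a finite set of rules. We write $\|X\|$ for the length of the binary encoding of a program or theory $X$.

Let $I$ be a set of atoms. To obtain the *reduct* $\Pi^I$, take the rules of $\Pi$ whose negated literals are true in $I$ and whose head is an atom $p$, or a choice $\{p\}$ with $p\in I$. Then delete the negated literals and the braces. The set $I$ is a *stable model* if it is the least set closed under $\Pi^I$ and satisfies no body of a rule with empty head.

Two programs are *equivalent* if they have the same stable models. They are *strongly equivalent* if they remain equivalent when any program $\Delta$ is added to both [Lifschitz et al., 2001].

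**Remark 2.1.** Suppose that two programs have no empty heads and that, for every $I$, the same sets are closed under their reducts. Then they are strongly equivalent, because $(\Pi\cup\Delta)^I=\Pi^I\cup\Delta^I$.

### 2.2 Circuits and Formulas

A *circuit* consists of inputs and a sequence of gates. Each gate applies a Boolean function, given by its truth table, to some inputs and earlier gates. The last gate is the output. We denote by $\mathcal D_k$ the set of circuits with $k$ inputs and $k$ gates of fan-in at most two, and by $\mathrm{SAT}_k$ their satisfiability problem. The *size* of a formula is its number of leaves.

The inclusion NP ⊆ P/poly holds iff $\mathrm{SAT}_k$ is decided by fan-in-two circuits of size polynomial in $k$. It implies that the polynomial hierarchy collapses [Karp and Lipton, 1980]. The inclusion P ⊆ NC¹/poly holds iff all members of $\mathcal D_k$ have equivalent formulas of size polynomial in $k$.

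A function is *P/poly-computable* if it is computable in polynomial time with polynomial-length advice that depends only on the input length. Equivalently, it is computed by polynomial-size circuits.

## 3 Equivalence-Preserving Translations

We first define the translations under study. We then construct the programs used in all the propositional lower bounds.

### 3.1 Definition of Preservation

A *translation* $T$ maps each program $\Pi$ to a classical theory $T(\Pi)$. This theory may use the atoms of $\Pi$ and *new symbols*, which come from a separate supply and never occur in programs.

**Definition 3.1 (Faithfulness).** $T$ is *faithful* if, for every $\Pi$ and every set $I$ of its atoms, $I$ is a stable model of $\Pi$ iff some interpretation of the new symbols extends $I$ to a model of $T(\Pi)$.

**Definition 3.2 (Preservation).** $T$ *preserves equivalence* if $T(\Pi_1)$ and $T(\Pi_2)$ have the same models whenever $\Pi_1$ and $\Pi_2$ are equivalent and contain the same atoms. It *preserves strong equivalence* if this holds whenever they are strongly equivalent and contain the same atoms.

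Preserving strong equivalence is the weaker requirement. Ruling it out also rules out preserving any coarser relation, such as uniform equivalence.

### 3.2 Hiding a Circuit in a Program

For $m,w\ge1$, we use atoms $z_1,\dots,z_m$ and the set
$$
W=\{g_j^e \mid 1\le j\le w,\ e\in\{0,1\}\}.
$$
The *free program* $\Phi_{m,w}$ consists of the choices $\{z_1\},\dots,\{z_m\}$ and the atoms of $W$ as facts. Its stable models are
$$
I_a=\{z_i\mid a_i=1\}\cup W\qquad(a\in\{0,1\}^m).
$$

The next program evaluates a circuit, with $g_j^e$ recording that gate $j$ has value $e$. If the output is $0$, it erases this record by deriving all of $W$.

**Definition 3.3 (Program of a Circuit).** Let $C$ have $m$ inputs and $w$ gates. The program $\Pi_C$ consists of:

1. the choices $\{z_1\},\dots,\{z_m\}$;
2. for each gate $j$ and each row of its truth table with result $e$, a rule with head $g_j^e$ whose body describes the row. The body contains $z_i$ if the row gives input $i$ the value $1$, $\mathbf{not}\ z_i$ if it gives it the value $0$, and $g_{j'}^{e'}$ if it gives gate $j'$ the value $e'$;
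3. the rules $x\leftarrow g_w^0$ for all $x\in W$.

This program is computable from $C$ in polynomial time and has the same atoms as $\Phi_{m,w}$.

**Lemma 3.4.** *If $C(a)=1$, then $I_a$ is not a stable model of $\Pi_C$. If $C$ is unsatisfiable, then $\Pi_C$ is strongly equivalent to $\Phi_{m,w}$.*

*Proof.* Let $I$ be any set of atoms, and let $a$ record which $z_i$ it contains. Put
$$
E_a=\{z_i\mid a_i=1\}\cup\{g_j^e\mid\text{gate $j$ has value $e$ on input $a$}\}.
$$
By induction along the gates, every set closed under $\Pi_C^I$ contains $E_a$.

Suppose $C(a)=1$. A gate rule that survives in the reduct and has its body in $E_a$ describes the actual arguments of its gate. Its head thus lies in $E_a$. Moreover, $g_w^0\notin E_a$. Hence $E_a$ is the least closed set. Since $E_a\ne I_a$, taking $I=I_a$ proves the first claim.

Suppose $C(a)=0$. Every closed set contains $g_w^0$ and hence $I_a$. All heads in the reduct belong to $I_a$, so the closed sets are exactly the supersets of $I_a$. These are also the sets closed under $\Phi_{m,w}^I$. For unsatisfiable $C$ this applies to every $I$, and Remark 2.1 gives the second claim. ∎

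Now let $T$ be faithful. For each $a$, choose a model $J_a$ of $T(\Phi_{m,w})$ that extends $I_a$. New symbols absent from this theory receive the value $0$, or false. We call the $J_a$ *test interpretations*. They are chosen once for each $m$ and $w$, independently of any circuit.

**Lemma 3.5.** *Let $T$ be faithful and let $C$ have $m$ inputs and $w$ gates.*

1. *If $C(a)=1$, then $J_a\not\models T(\Pi_C)$.*
2. *If $T$ preserves strong equivalence and $C$ is unsatisfiable, then $J_a\models T(\Pi_C)$ for all $a$.*

*Proof.* In the first case, $I_a$ is not stable by Lemma 3.4, so none of its extensions satisfies $T(\Pi_C)$. In the second, $T(\Pi_C)$ has the same models as $T(\Phi_{m,w})$. ∎

Thus $C$ is satisfiable iff its translation fails some test. This is not yet an efficient algorithm, as there are $2^m$ tests.

## 4 Translations into Constraints

This section characterises when translations into clauses, and into more general constraints, can preserve equivalence. We begin with an upper bound and the simpler case of short clauses.

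### 4.1 Canonical Programs and Short Clauses

**Lemma 4.1.** *There is a faithful translation into 3-CNF that has polynomial size and preserves equivalence. It is computable in polynomial time if P = NP, and P/poly-computable if NP ⊆ P/poly.*

*Proof.* Let $\Pi^\circ$ be the first program, ordered by length and then lexicographically, with the same atoms and stable models as $\Pi$. Stability can be checked in polynomial time. So we can construct a circuit recognising the stable models of $\Pi^\circ$ and output its encoding in 3-CNF [Tseitin, 1968]. Equivalent programs with the same atoms receive identical theories.

We have $\|\Pi^\circ\|\le\|\Pi\|$, and the bits of $\Pi^\circ$ are decidable in the polynomial hierarchy. Under the two assumptions, this hierarchy is contained in P and in P/poly, respectively. ∎

Size alone is therefore no obstacle. The lower bounds must use the cost of computing the translation.

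**Theorem 4.2 (Short Clauses).** *Fix $r\ge3$. A faithful polynomial-time translation into $r$-CNF that preserves strong equivalence exists iff P = NP.*

*Proof.* Lemma 4.1 gives one direction. For the other, we apply the pruning method of [Fortune, 1979; Ukkonen, 1983] to such a translation $T$.

Let $D\in\mathcal D_k$, and let $N$ count the atoms occurring in $\Phi_{k,k}$ or its translation. For a bit string $x$ of length at most $k$, let $D_x\in\mathcal D_k$ result from hardwiring $x$ for the first inputs of $D$. In $T(\Pi_{D_x})$, set all atoms other than these $N$ to false and simplify. Call the resulting set of clauses $K(x)$. At most $M=(2N+1)^r$ different clauses can arise.

Call a clause *good* if every test interpretation satisfies it. By Lemma 3.5, $D_x$ is unsatisfiable iff all clauses in $K(x)$ are good.

Search the tree of strings $x$ depth-first, maintaining an initially empty set $G$ of good clauses. If $K(x)\subseteq G$, skip $x$. Otherwise *expand* it: visit its children or, at a leaf, evaluate $D(x)$ and stop if the result is $1$. If the expansion finishes without stopping, then $D_x$ is unsatisfiable, and we add $K(x)$ to $G$.

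This search decides satisfiability. Every expanded node without an expanded child either stops the search or strictly enlarges $G$. There are at most $M+1$ such nodes, and every expanded node is a prefix of one of them. Hence at most $(k+1)(M+1)$ nodes are expanded, and the search takes polynomial time. ∎

### 4.2 Constraint Theories

With clauses of arbitrary length, exponentially many clauses can arise, and this pruning argument fails. The argument that replaces it also covers numerical constraints.

**Definition 4.3 (Constraint Theory).** A *constraint theory* is a finite conjunction of constraints over atoms, with values $0$ and $1$, and new integer or real variables. Each constraint is one of the following:

1. a disjunction of atoms, negated atoms and inequalities $x-y\le c$, where $x$ and $y$ are numerical variables or $0$, and $c$ is an integer;
2. a non-strict linear inequality with integer coefficients;
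3. a parity condition on atoms.

This includes CNF, pseudo-Boolean constraints, clausal integer difference logic and mixed integer programs.

For the rest of Section 4.2 and for Section 4.3, let $T$ be a faithful P/poly-computable translation into constraint theories. Let $N$ count the symbols occurring in $\Phi_{m,w}$ or its translation. Then $N\ge m$, and $N$ is polynomial in $m+w$.

We can choose the test interpretations to have polynomial bit length. Start with any choice, fix its atoms, and select a true disjunct in each disjunction. What remains is a feasible rational mixed integer linear system. Every such system has a solution of polynomial bit length [Conforti et al., 2014, Section 4.8].

For an arbitrary constraint $\gamma$, define its *failure set*
$$
Q(\gamma)=\{a\in\{0,1\}^m\mid J_a\not\models\gamma\}.
$$

**Lemma 4.4.** *There are at most $2^\lambda$ failure sets, where $\lambda=2(N+1)^3$.*

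*Proof.* All but $N$ symbols are zero in every test interpretation, so we may restrict attention to these $N$ symbols.

For a fixed ordered pair $x,y$, the sets $\{a\mid J_a\models x-y\le c\}$ form a chain. Together with the empty set, it has at most $2^m+1$ members. The tests satisfying a disjunction are determined by its propositional literals and one member of each chain. This gives at most $4^N(2^m+1)^{(N+1)^2}$ possibilities.

Half-spaces in $\mathbb R^N$ have VC dimension $N+1$. By [Sauer, 1972], they cut out at most $(2^m+1)^{N+1}$ subsets of $2^m$ points. Finally, there are at most $2^{N+1}$ parity conditions. Since $m\le N$, the sum of the three bounds is at most $2^\lambda$. ∎

### 4.3 Polynomially Many Tests Suffice

The number of failure sets is bounded in terms of the number of atoms, however many rules a program has. We exploit this by putting large random tables into its rules. The tables turn one solution of a circuit into many scattered solutions. No single constraint can fail on many of these without failing on a noticeable fraction of some set of tests fixed in advance.

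Choose an integer $c\ge1$ such that $\|T(\Pi)\|\le\|\Pi\|^c$ whenever $\|\Pi\|\ge2$. For a given $k$, put
$$
d=4c,\qquad m=(d+1)k,\qquad w=(d+2)k.
$$
Fix the test interpretations for $m,w$, and take $\lambda$ from Lemma 4.4. Put $L=\lambda+k+1$, and let $t=2^\ell$ be the least power of two with $t\ge L^2$. As $t$ is polynomial in $k$, we have $\ell\le k$ for all sufficiently large $k$. We consider only such $k$.

Let $\Lambda\subseteq\{0,1\}^k$ consist of the $t$ strings whose last $k-\ell$ bits are zero. An *index* is a tuple $i=(i_1,\dots,i_d)\in\Lambda^d$. For a failure set $Q$, its *fibre* at $i$ is
$$
Q_i=\{v\in\{0,1\}^k\mid(i,v)\in Q\}.
$$
The fibre is *light* if $|Q_i|\le\delta2^k$, where $\delta=1/(2t^d)$, and *heavy* otherwise.

Given tables $b_1,\dots,b_d:\Lambda\to\{0,1\}^k$, define the simple tabulation hash
$$
h(i)=b_1(i_1)\oplus\dots\oplus b_d(i_d).
$$

**Lemma 4.5.** *There are tables such that, for every failure set $Q$ and every $u\in\{0,1\}^k$, the set*
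$$
A(Q,u)=\{i\in\Lambda^d\mid Q_i\text{ is light and }u\oplus h(i)\in Q_i\}
$$
*has fewer than $t^{d/2}$ elements.*

*Proof.* Choose all table entries independently and uniformly. The failure sets were fixed before this choice and do not depend on it.

Fix $Q$ and $u$. If $|A(Q,u)|\ge L^d$, some coordinate takes at least $L$ values on $A(Q,u)$. Thus $A(Q,u)$ contains $L$ indices that differ pairwise in one common coordinate $j$.

Consider any fixed sequence of $L$ indices with this property. Their hash values are independent and uniform: after conditioning on all tables except $b_j$, each value depends on a different entry of $b_j$. The probability that all these indices belong to $A(Q,u)$ is therefore at most $\delta^L$. There are at most $t^{dL}$ sequences, so
$$
\Pr\bigl[\,|A(Q,u)|\ge L^d\,\bigr]\le(t^d\delta)^L=2^{-L}.
$$
There are at most $2^{\lambda+k}=2^{L-1}$ pairs $(Q,u)$. Hence some choice of tables gives $|A(Q,u)|<L^d\le t^{d/2}$ for all of them. ∎

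**Lemma 4.6.** *Some set $V\subseteq\{0,1\}^k$ of size polynomial in $k$ meets every heavy fibre of every failure set.*

*Proof.* Take $2t^d(\lambda+d\ell+1)$ independent uniform strings. They miss a given heavy fibre with probability at most $e^{-(\lambda+d\ell+1)}$. There are at most $2^{\lambda+d\ell}$ fibres, so with positive probability they miss none. ∎

Fix these tables and this set $V$. We call the $J_{(i,v)}$ with $i\in\Lambda^d$ and $v\in V$ the *stored tests*. There are polynomially many, since $d$ is a constant.

**Lemma 4.7.** *If $T$ preserves strong equivalence, then NP ⊆ P/poly.*

*Proof.* Given $D\in\mathcal D_k$, construct a circuit $C$ with
$$
C(i,v)=D(v\oplus h(i)).
$$
It ignores the last $k-\ell$ bits of each block $i_j$. It uses $dk$ gates of fan-in $\ell$ for the table entries, $k$ gates of fan-in $d+1$ for the exclusive or, and the $k$ gates of $D$. So it has exactly $m$ inputs and $w$ gates.

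We have $\|\Pi_C\|=O(tk\log^2k)$. As $t\ge k^2$, this is at most $t^2$ for large $k$. Consequently, $T(\Pi_C)$ contains at most $t^{2c}=t^{d/2}$ constraints.

We claim that $D$ is satisfiable iff some stored test violates $T(\Pi_C)$. If $D$ is unsatisfiable, so is $C$, and all tests satisfy the theory by Lemma 3.5(2).

Now suppose $D(u)=1$. Then $C(i,u\oplus h(i))=1$ for every index $i$. By Lemma 3.5(1), for each $i$ the theory contains a constraint $\gamma$ with
$$
u\oplus h(i)\in Q(\gamma)_i.
$$
If all these fibres were light, the sets $A(Q(\gamma),u)$ would cover $\Lambda^d$. But there are at most $t^{d/2}$ of these sets, and each has fewer than $t^{d/2}$ elements by Lemma 4.5. They cannot cover all $t^d$ indices. Hence some fibre $Q(\gamma)_i$ is heavy. By Lemma 4.6 it contains some $v\in V$, and the stored test $J_{(i,v)}$ violates $\gamma$.

The tables and the stored tests have polynomial length and depend only on $k$. With them and the advice for $T$, we compute $T(\Pi_C)$ and evaluate it on all stored tests in polynomial time. This decides $\mathrm{SAT}_k$. ∎

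Lemmata 4.1 and 4.7 together give our main theorem.

**Theorem 4.8 (Translations into Constraints).** *The following statements are equivalent:*

1. *NP ⊆ P/poly.*
2. *Some faithful P/poly-computable translation into 3-CNF preserves equivalence.*
3. *Some faithful P/poly-computable translation into constraint theories preserves strong equivalence.*

The theorem also rules out a canonical version of Tseitin's transformation. A *CNF encoding* of a circuit is a CNF whose models project exactly onto the satisfying inputs.

**Corollary 4.9.** *Unless NP ⊆ P/poly, no polynomial-time map from circuits to CNF encodings sends all equivalent circuits on the same inputs to equivalent CNFs.*

*Proof.* Applying such a map to the circuit that checks stability would give a translation as in Theorem 4.8(3). ∎

## 5 Translations into Formulas

We now allow arbitrary propositional formulas. By applying completion, this also covers transformations into tight programs. Lemma 4.4 has no counterpart here, so we add a condition on the translation of free programs.

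**Definition 5.1 (Conservative Translation).** A translation $T$ into formulas is *conservative* if, for all $m,w$, there is a substitution $\sigma$ for the new atoms such that $I_a\models T(\Phi_{m,w})\sigma$ for every $a$. The substituted formulas use only $z_1,\dots,z_m$, and their size is bounded by a fixed polynomial in $m+w$.

Ordered completion is conservative: free programs have no positive body literals, so all order atoms can be set to false.

**Lemma 5.2.** *Let $T$ be faithful, conservative and P/poly-computable, and let it preserve strong equivalence. Then there is a P/poly-computable map from circuits $C$ to formulas $F_C$ over the same inputs such that:*

1. *$C(a)=1$ implies $F_C(a)=1$;*
2. *if $C$ is unsatisfiable, so is $F_C$.*

*Proof.* Choose the test interpretations defined by $\sigma$, and take $\sigma$ as advice. In $\neg T(\Pi_C)$, apply $\sigma$, set the remaining new atoms to false, and set the atoms of $W$ to true. The resulting formula is true at $a$ iff $J_a\not\models T(\Pi_C)$. Lemma 3.5 gives both claims. ∎

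We will encode each input bit of a circuit by a string, in such a way that small formulas cannot distinguish encodings of $0$ from encodings of $1$. The following lemma is a form of the minimax argument for hard-core distributions [Impagliazzo, 1995].

**Lemma 5.3.** *Let $G:\{0,1\}^k\to\{0,1\}$ be non-constant and let $S\ge1$. At least one of the following holds:*

1. *There are distributions $\mu_0$ on $G^{-1}(0)$ and $\mu_1$ on $G^{-1}(1)$ such that every formula $F$ of size at most $S$ satisfies*
$$
\bigl|\Pr\nolimits_{\mu_1}[F]-\Pr\nolimits_{\mu_0}[F]\bigr|\le\frac1{2k}.
$$
2. *$G$ has a formula of size $S\cdot k^{O(1)}$.*

*Proof.* Consider the following finite zero-sum game. One player chooses $(x_0,x_1)\in G^{-1}(0)\times G^{-1}(1)$. The other chooses a function $F$ of formula size at most $S$ and receives $F(x_1)-F(x_0)$.

Suppose the first alternative fails. Negation does not change formula size, so the second player can obtain more than $1/(2k)$ against every mixed strategy. By the minimax theorem, some distribution $\nu$ on formulas satisfies
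$$
\mathbb E_\nu F(x_1)-\mathbb E_\nu F(x_0)\ge\frac1{2k}
$$
for every pair $(x_0,x_1)$.

Draw $32k^2(k+1)$ formulas from $\nu$. By Hoeffding's inequality, their average at a fixed input differs from its expectation by more than $1/(8k)$ with probability at most $2e^{-(k+1)}$. Some sample therefore has no such deviation at any of the $2^k$ inputs. For this sample, a threshold on the number of true formulas computes $G$. Threshold functions have polynomial-size formulas [Valiant, 1984], which gives the second alternative. ∎

**Theorem 5.4 (Translations into Formulas).** *Suppose a faithful, conservative, P/poly-computable translation into formulas preserves strong equivalence. Then there is a polynomial $p$ such that, for every $k$, at least one of the following holds:*

1. *every member of $\mathcal D_k$ has an equivalent formula of size at most $p(k)$;*
2. *$\mathrm{SAT}_k$ has a circuit of size at most $p(k)$.*

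*In particular, P ⊆ NC¹/poly, or $\mathrm{SAT}_k$ has polynomial-size circuits for infinitely many $k$.*

*Proof.* For $D,G\in\mathcal D_k$, let
$$
(D\circ G)(x_1,\dots,x_k)=D(G(x_1),\dots,G(x_k)),
$$
where each $x_j$ is a block of $k$ inputs. Let $S$ be a polynomial bound on the sizes of the formulas $F_{D\circ G}$ from Lemma 5.2. If every non-constant $G\in\mathcal D_k$ satisfies Lemma 5.3(2), the first conclusion holds. Otherwise, fix $G,\mu_0,\mu_1$ as in Lemma 5.3(1).

For $u\in\{0,1\}^k$, put $\mu_u=\mu_{u_1}\times\dots\times\mu_{u_k}$. Suppose $D(u)=1$. By Lemma 5.2(1), $F_{D\circ G}$ is true with probability $1$ under $\mu_u$.

Changing one bit of $u$ changes this probability by at most $1/(2k)$. Indeed, fixing the other blocks leaves a formula of size at most $S$ in the affected block. After at most $k$ changes, we obtain
$$
\Pr\nolimits_{\mu_0^k}[F_{D\circ G}]\ge\tfrac12.
$$

Up to equivalence, there are $2^{k^{O(1)}}$ formulas of size at most $S$ on these inputs. By a union bound, some polynomial-size sample from $\mu_0^k$ contains a satisfying input for each of them that has probability at least $1/2$.

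Take this sample and $G$ as advice, and accept $D$ iff $F_{D\circ G}$ is true at some sample point. Every satisfiable $D$ is accepted. By Lemma 5.2(2), no unsatisfiable $D$ is accepted. ∎

Both kinds of collapse have to appear in this theorem. If P ⊆ NC¹/poly, the stability test has polynomial-size formulas without new atoms. If NP ⊆ P/poly, Lemma 4.1 applies. Its translation becomes conservative if we output $\bigwedge W$ whenever the program has the atoms and stable models of a free program.

For formulas of bounded depth, such as those of ordered completion, one assumption suffices.

**Corollary 5.5.** *In Theorem 5.4, suppose also that the translations and the formulas of Definition 5.1 have constant depth, with unbounded conjunctions and disjunctions. Then NP ⊆ P/poly.*

*Proof.* The formulas $F_{D\circ G}$ and their restrictions now have constant depth and polynomial size. The correlation of such formulas with parity is eventually below every inverse polynomial [Håstad, 2014]. For all large $k$, the preceding proof thus applies with $G$ as parity and $\mu_e$ uniform on $G^{-1}(e)$. ∎

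## 6 Translations for Programs with Variables

We turn to the first-order setting of ordered completion. Here the answer depends on the arithmetic of the target language.

### 6.1 Linear Arithmetic

A *relational program* has only variables as terms and only $=$ and $\ne$ as comparisons. Its stable models on a finite non-empty universe $U$ are those of its instantiation over $U$. Two such programs with the same predicates are *equivalent* if they have the same stable models on every such $U$.

The target language has one sort for $U$ and a separate sort for the standard integers with $0,1,+,<$. It allows arbitrary first-order quantification, and new predicates and functions over both sorts. Faithfulness and preservation refer to all interpretations with finite $U$. This language accommodates both order predicates and level mappings.

**Definition 6.1 (Conservative First-Order Translation).** A translation $T$ is *conservative* if the following holds for every program $\Pi$ without positive body literals. The new symbols of $T(\Pi)$ have first-order definitions using the predicates of $\Pi$, linear arithmetic, and a function $\#$. For every bijection $\#:U\to\{0,\dots,|U|-1\}$, these definitions extend every stable model on $U$ to a model of $T(\Pi)$.

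For ordered completion, we can take empty order predicates. For the variant with level mapping, we can set all levels to zero.

We need conservativity for just one program $\Phi$. It consists of the fact $run(S,Q,A,B)$ and the following rules, which choose a linear order:

$$
\begin{aligned}
&\{less(X,Y)\},\\
&\leftarrow \mathbf{not\ not}\ less(X,X),\\
&\leftarrow \mathbf{not\ not}\ less(X,Y)\land\mathbf{not\ not}\ less(Y,Z)\land\mathbf{not}\ less(X,Z),\\
&\leftarrow X\ne Y\land\mathbf{not}\ less(X,Y)\land\mathbf{not}\ less(Y,X),\\
&gap(X,Z)\leftarrow\mathbf{not\ not}\ less(X,Y)\land\mathbf{not\ not}\ less(Y,Z),\\
&notmin(Y)\leftarrow\mathbf{not\ not}\ less(X,Y),\\
&notmax(X)\leftarrow\mathbf{not\ not}\ less(X,Y).
\end{aligned}
$$

Let $I_n$ be its stable model on $\{0,\dots,n-1\}$ with the usual order. In rule bodies we use the abbreviations

$$
\begin{aligned}
next(X,Y)&:=\mathbf{not\ not}\ less(X,Y)\land\mathbf{not}\ gap(X,Y),\\
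is_0(X)&:=\mathbf{not}\ notmin(X),\\
is_{q+1}(X)&:=is_q(Y)\land next(Y,X)\quad\text{with a fresh variable }Y.
\end{aligned}
$$

Let $M$ be a deterministic two-counter machine with states $0,\dots,r$, where $r\ge1$. It starts in state $0$ with both counters zero, and halts exactly when it reaches state $r$. The set of non-halting machines is not recursively enumerable [Minsky, 1967].

We obtain $\Pi_M$ from $\Phi$ by replacing the fact for $run$ with rules that simulate $M$. The arguments of $run$ are the time, the state and the two counters. The initial rule is
$$
run(X,X,X,X)\leftarrow is_0(X).
$$
Each transition from $q$ to $q'$ contributes
$$
run(S',Q',A',B')\leftarrow run(S,Q,A,B)\land next(S,S')\land is_q(Q)\land is_{q'}(Q')\land Upd.
$$
For a transition on the first counter, $Upd$ contains $B'=B$. It also contains $next(A,A')$ for an increment, $next(A',A)$ for a decrement, or $is_0(A)\land A'=A$ for a successful zero test. The second counter is treated symmetrically.

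Finally, we derive all $run$ atoms if time runs out or the universe is too small to name the states:
$$
run(X_1,X_2,X_3,X_4)\leftarrow run(S,Q,A,B)\land\mathbf{not}\ notmax(S),\tag{1}
$$
$$
run(X_1,X_2,X_3,X_4)\leftarrow is_q(Y)\land\mathbf{not}\ notmax(Y)\qquad(0\le q<r).\tag{2}
$$

**Lemma 6.2.** *If $M$ does not halt, then $\Pi_M$ is equivalent to $\Phi$. If $M$ halts, some $I_n$ is not a stable model of $\Pi_M$.*

*Proof.* In a stable model of either program, their common rules make $less$ a linear order and give the abbreviations their intended meaning. Identify the universe with $\{0,\dots,n-1\}$ along this order. It remains to determine which $run$ atoms the reduct of $\Pi_M$ derives.

Suppose $M$ does not halt. If $n\le r$, rule (2) derives all of them. If $n>r$, the simulation derives the configuration at each time $s\le n-1$, because both counters are then at most $s$. Rule (1) now derives all $run$ atoms. The new rules thus have the same effect as the original fact.

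Suppose $M$ halts after $s$ steps, and take $n>\max(r,s+1)$. Neither (1) nor (2) applies, so only the $s+1$ configurations are derived. As $I_n$ contains $n^4$ atoms for $run$, it is not stable. ∎

**Theorem 6.3 (Linear Arithmetic).** *No faithful, conservative, computable translation of relational programs into first-order logic with linear arithmetic preserves equivalence on finite universes.*

*Proof.* Suppose $T$ is such a translation. Fix the definitions that conservativity provides for $\Phi$. With $\#$ as the identity, they extend $I_n$ to a model $J_n$ of $T(\Phi)$. Interpret all other new predicates as empty and all other new functions as constantly $0$.

By Lemma 6.2, preservation and faithfulness,
$$
M\text{ does not halt}\quad\text{iff}\quad J_n\models T(\Pi_M)\text{ for all }n\ge1.\tag{3}
$$

We can effectively express the right-hand side in Presburger arithmetic. First, eliminate the new symbols by their fixed definitions. Next, let variables of sort $U$ range over the integers from $0$ to $n-1$. Finally, replace $less(X,Y)$, $gap(X,Y)$, $notmin(X)$ and $notmax(X)$ by $X<Y$, $X+1<Y$, $0<X$ and $X+1<n$, respectively, and replace every $run$ atom by $\top$.

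Truth in Presburger arithmetic is decidable [Presburger, 1929]. Hence (3) would decide halting, a contradiction. ∎

### 6.2 Coded Completion for mini-gringo

Multiplication changes the situation. An integer can code a finite part of a level mapping, and quantifying over such integers removes the levels from the signature.

We use the language and standard interpretations of [Heuer, 2025, Chapter 2]. The general sort is the countable set of precomputed terms. Its integer subsort carries the usual arithmetic, including multiplication. The theory $\tau^*(\Pi)$ states that the rules of $\Pi$ are satisfied, and $val_{\mathbf t}(\mathbf Z)$ states that $\mathbf Z$ is a value of $\mathbf t$. For a rule $R$ with head predicate $p$, the formula $F_R(\mathbf X)$ states that the body holds and that $\mathbf X$ is a value of the head terms. For a choice rule, it also requires $p(\mathbf X)$.

Given a formula $E_q$ for each predicate $q$, put
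$$
Supp_p[E](\mathbf X):=\bigvee_R\exists\mathbf Y\Bigl(F_R(\mathbf X)\land\bigwedge_{q(\mathbf t)}\exists\mathbf Z\,\bigl(val_{\mathbf t}(\mathbf Z)\land q(\mathbf Z)\land E_q(\mathbf Z)\bigr)\Bigr).
$$
Here $R$ ranges over the rules with head predicate $p$, $\mathbf Y$ lists the variables of $R$, and $q(\mathbf t)$ ranges over its positive body literals. A set $H$ *supports* $p(\mathbf r)$ in $I$ if this formula holds at $\mathbf r$ in $I$ when $E_q(\mathbf Z)$ is read as $q(\mathbf Z)\in H$.

We use the well-support theorem of [Heuer, 2025, Section 3.2], which extends [Fages, 1994]. It states that $I$ is stable iff $I$ satisfies $\tau^*(\Pi)$ and has a strict well-founded order in which each atom is supported by its predecessors.

A *level table* for $I$ is a function $f$ from a finite subset of $I$ to the positive integers, such that each atom $\alpha$ in its domain is supported by $\{\alpha'\mid f(\alpha')<f(\alpha)\}$.

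**Lemma 6.4.** *$I$ is a stable model of $\Pi$ iff $I$ satisfies $\tau^*(\Pi)$ and every atom of $I$ lies in the domain of a level table.*

*Proof.* Suppose the tables exist. Order the atoms by the least value that any table assigns to them. This order is well-founded. A table attaining the least value for $\alpha$ shows that the predecessors of $\alpha$ support it.

Conversely, use well-founded induction on an order witnessing stability. Rule bodies are finite, so each atom $\alpha$ is supported by finitely many predecessors. Choose a level table for each of them. The pointwise minimum of these tables, on the union of their domains, is again a level table: each atom keeps its support from a table attaining its minimum. If $\alpha$ is not yet in the domain, add it with a value above all others. ∎

We introduce one binary predicate $num$. The sentence $Num$ states that it is the graph of an injection $\#$ from general terms into the non-negative integers. This sentence does not depend on the program.

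The map $\langle a,b\rangle=(a+b)^2+a$ is injective on non-negative integers. Number the predicates of $\Pi$ and give the atom $p_j(X_1,\dots,X_n)$ the code
$$
\langle j,\langle\#X_1,\dots\langle\#X_n,0\rangle\dots\rangle\rangle.
$$
Quantifying over the intermediate values yields a short formula $Code_p(\mathbf X,C)$ stating that $C$ is the code of $p(\mathbf X)$.

Gödel's function $\beta(A,B,C)=A\bmod(1+(C+1)B)$ is first-order definable. For every finite sequence $l_0,\dots,l_K$ of non-negative integers, there are $A,B\ge0$ with $\beta(A,B,C)=l_C$ for $0\le C\le K$ [Gödel, 1931]. We define two formulas with integer parameters $A,B,K$:

$$
\begin{aligned}
Lvl_p(\mathbf X,L)&:=\exists C\,\bigl(Code_p(\mathbf X,C)\land C\le K\land L=\beta(A,B,C)\land L>0\bigr),\\
Table&:=A\ge0\land B\ge0\land\bigwedge_p\forall\mathbf X L\,\bigl(Lvl_p(\mathbf X,L)\to p(\mathbf X)\land Supp_p[E](\mathbf X)\bigr),
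\end{aligned}
$$

where $E_q(\mathbf Z)$ is $\exists L'\,(Lvl_q(\mathbf Z,L')\land L'<L)$.

**Definition 6.5 (Coded Completion).** The *coded completion* $CC(\Pi)$ is
$$
Num\land\tau^*(\Pi)\land\bigwedge_p\forall\mathbf X\,\bigl(p(\mathbf X)\to\exists A\,B\,K\,(Table\land\exists L\,Lvl_p(\mathbf X,L))\bigr).
$$

**Theorem 6.6 (Coded Completion for mini-gringo).** *Let $I$ be a finite or infinite set of precomputed atoms over the predicates of a mini-gringo program $\Pi$. Let $J$ extend its standard interpretation by $num$. Then*
$$
J\models CC(\Pi)\quad\text{iff}\quad J\models Num\text{ and }I\text{ is a stable model of }\Pi.
$$
*Thus $CC$ is a faithful polynomial-time translation that preserves equivalence, over standard interpretations, of programs with the same predicates.*

*Proof.* Both sides require $Num$, so assume it holds. Distinct atoms then have distinct non-negative codes. For $A,B\ge0$ and any $K$, the formulas $Lvl_p$ define a finite partial function from atoms to positive integers. Every such function arises in this way: list its values by code, use zero in the remaining positions, and apply the property of $\beta$.

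The formula $Table$ states exactly that this function is a level table for $I$. Lemma 6.4 now gives the equivalence. Faithfulness follows because $Num$ is satisfiable. Preservation follows because $Num$ is the same for every program. All formulas can be constructed in polynomial time. ∎

**Remark 6.7.** The same construction and proof apply to relational programs on finite universes. There $CC$ is conservative, as $num$ can be defined by the given numbering. So Theorem 6.3 fails if multiplication is built in.

It also fails without conservativity. We can introduce multiplication as a new function, determined on the standard integers by $x\times0=0$ and $x\times(y+1)=x\times y+x$.

## 7 Consequences for Verification

For two programs with the same predicates, Theorem 6.6 shows that $CC(\Pi_1)\leftrightarrow CC(\Pi_2)$ holds in all standard interpretations iff their stable models agree. Likewise, for a specification $Spec$ over the predicates of $\Pi$, the sentence $Num\land Spec\to CC(\Pi)$ holds in all standard interpretations iff every standard model of $Spec$ is stable. These are first-order counterparts of the second-order conditions in [Heuer, 2025, Section 5.3]. We now consider those conditions for the other target languages.

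### 7.1 Instantiating the Second-Order Quantifier

The second-order condition says that $T(\Pi_1)$ entails $T(\Pi_2)$ with its new symbols existentially quantified. A natural proof supplies a substitution $\rho$ for these symbols and establishes
$$
T(\Pi_1)\models T(\Pi_2)\rho.\tag{4}
$$
The substitution may depend on both programs, and we do not require an algorithm for finding it. Even this freedom does not remove the obstacle.

**Theorem 7.1 (Substitution for New Symbols).** *Let $T$ be faithful. In parts 1 and 2, let it be P/poly-computable, and consider all strongly equivalent pairs with the same atoms.*

1. *Suppose $T$ produces constraint theories, and (4) can always be obtained by replacing each new symbol with a symbol of the same type. Then coNP ⊆ NP/poly.*
2. *Suppose $T$ produces formulas and is conservative, and (4) can always be obtained by substituting formulas of size polynomial in $\|\Pi_1\|+\|\Pi_2\|$. Then P ⊆ NC¹/poly, or the complement of $\mathrm{SAT}_k$ has polynomial-size nondeterministic circuits for infinitely many $k$.*
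3. *Suppose $T$ is conservative and computable in the setting of Section 6.1. Then there are equivalent programs for which no first-order definitions of the new symbols in that target language give (4) on all finite universes.*

*Proof.* Faithfulness excludes every extension of a non-stable set. Hence Lemma 3.5(1) holds for $T(\Pi_C)\rho$ for *every* $\rho$. Under the hypothesis of part 1 or 2, Lemma 3.5(2) holds for *some* $\rho$, by taking $\Pi_1=\Phi_{m,w}$.

For part 1, a replacement of symbols does not increase the number of constraints. The proof of Lemma 4.7 therefore shows that $D$ is unsatisfiable iff, for some $\rho$, all stored tests satisfy $T(\Pi_C)\rho$. All but $N$ symbols are zero in the tests, so it suffices to guess a polynomial-length description of $\rho$.

For part 2, enlarge $S$ in the proof of Theorem 5.4 to allow for the substitutions. The sample there hits every formula of size at most $S$ that has probability at least $1/2$. Again, $D$ is unsatisfiable iff some $\rho$ passes all sampled tests, and we can guess $\rho$.

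For part 3, suppose suitable definitions always exist. As in (3), $M$ does not halt iff some $\rho$ defines a model of $T(\Pi_M)$ in every $J_n$. For each $\rho$, this condition is a Presburger sentence, including the requirement that the definitions of functions be total and single-valued. Enumerating all $\rho$ would enumerate the non-halting machines, a contradiction. ∎

### 7.2 Limitations

Our negative results concern methods that translate each program separately. They do not exclude a joint translation of two programs that searches for a counterexample, as in [Janhunen and Oikarinen, 2007].

Our positive result concerns truth in standard interpretations. It gives no complete proof procedure, and we have not tested coded completion with a theorem prover. It also treats all program predicates as visible.

## 8 Conclusion

We summarise the results, place them in the literature, and list the questions they leave open.

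### 8.1 Contributions

The failure of ordered completion to respect equivalence is an instance of a general limitation. Unless the polynomial hierarchy collapses, every faithful polynomial-time translation into constraint theories separates some strongly equivalent programs. One of the two programs can be taken to consist only of facts and choices.

For conservative translations, we obtained a conditional impossibility result for arbitrary formulas, and an unconditional one for first-order logic with linear arithmetic on finite universes. Coded completion shows that full arithmetic is enough to avoid the limitation.

### 8.2 Related Work

**Translations of logic programs.** The question and the introductory example come from [Heuer, 2025], which demonstrates the failure for ordered completion and for the tightening of [Wallace, 1993]. The closest lower bound is that of [Lifschitz and Razborov, 2006]. It restricts translations without new atoms, which preserve equivalence automatically. We allow arbitrary new atoms and require only preservation. Their size bound then disappears, as Lemma 4.1 shows, and the cost of computing the translation takes its place. [Janhunen, 2006] proves impossibility results under modularity, which we do not assume.

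Encoding a circuit in a stability test is also the starting point of Lifschitz and Razborov. Deriving all auxiliary atoms to erase a computation is the saturation technique of [Eiter and Gottlob, 1995].

**Complexity theory.** On programs over the same atoms, a faithful equivalence-preserving translation is a kernel reduction between equivalence relations [Fortnow and Grochow, 2011; Finkelstein and Hescott, 2016]. The latter work obtains obstacles by counting equivalence classes. Lemma 4.1 shows that counting cannot give our result.

Using instances much longer than their number of variables is familiar from lower bounds for instance compression [Fortnow and Santhanam, 2011]. In our setting the output may be longer than the input, and only its individual constraints carry little information. Lemma 4.5 handles this with simple tabulation hashing, for which see [Pătraşcu and Thorup, 2012].

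The pruning and minimax arguments are credited where they are used. The block-by-block argument in Theorem 5.4 is the hybrid argument of [Goldwasser and Micali, 1984]. Coded completion applies Gödel's coding to Heuer's level mappings, much as arithmetic is used to express computations in Hoare logic [Cook, 1978].

### 8.3 Future Work

For polynomial-time translations into unrestricted CNF, P = NP is sufficient and NP ⊆ P/poly is necessary. We do not know whether P = NP is also necessary.

We also leave open whether conservativity can be removed from Theorem 5.4, or from Theorem 6.3 when the target has no integer sort. Finally, we do not know whether Theorem 4.8 survives if faithfulness is replaced by the requirement that inequivalent programs receive inequivalent theories.
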